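\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The exact minimax risk for the intercept of integrated count processes with unknown memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the infinite-order extension of the Galton-Watson process with immigration, which contains the INAR, INGARCH and discrete Hawkes models. Its nonnegative autoregressive coefficients are unknown and sum to at most one. No order, decay or stationarity condition is imposed. We show that the intercept $\mu$ can be estimated uniformly over this class, and we find the minimax risk with its constant. For Poisson counts, the minimax mean squared error is asymptotic to $H(\mu)/\ln n$, where $H(\mu)=\mu^2/2$ if $\mu\le1$ and $H(\mu)=\mu-1/2$ if $\mu\ge1$. A similar formula holds under overdispersion. The estimator attaining this bound also gives uniformly valid confidence intervals. If the coefficients may sum to $1+\gamma_n$, uniform consistency is possible if and only if $\gamma_n\to0$, and $\ln n$ is then replaced by $\ln\min(n,1/\gamma_n)$.
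\end{abstract}

\section{Introduction}

Count time series with a unit root have received growing attention \citep{bip11,bip14,michel,bsc,lua}. The linear models of this literature are special cases of the following branching process with immigration:
\begin{equation}\label{model}
X_t=0\quad (t\le 0),\qquad X_t=\sum_{k\ge1}\sum_{i=1}^{X_{t-k}}Z^{(k)}_{i,t}+\epsilon_t\quad (t\ge 1).
\end{equation}
The counts $Z^{(k)}_{i,t}$ and $\epsilon_t$ are mutually independent. The law of $Z^{(k)}_{i,t}$ depends only on $k$ and has mean $a_k$ and variance $\sigma_k^2$. The $\epsilon_t$ have a common law with mean $\mu$ and variance $b$. With $\F_t=\sigma(X_1,\dots,X_t)$,
\[
\lambda_t:=\E[X_t\mid\F_{t-1}]=\mu+\sum_{k\ge1}a_kX_{t-k},\qquad
v_t:=\mathrm{Var}[X_t\mid\F_{t-1}]=b+\sum_{k\ge1}\sigma_k^2X_{t-k}.
\]
We call $(a_k)$ the kernel, and the process is integrated when $\sum a_k=1$. A kernel concentrated at lag one gives the Galton-Watson process. Bernoulli offspring give the INAR($p$) models. Poisson offspring and immigration give the INGARCH($p,q$) models and the INAR($\infty$), or discrete Hawkes, model of \citet{kirchner16}.

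Under a unit root the intercept $\mu$ is hard to estimate, and Ordinary Least Squares is inconsistent already at order one. For the integrated Galton-Watson process, \citet{ww90} use Weighted Least Squares (WLS) with weights $1/(1+X_{t-1})$. In the transient case $2\mu>\sigma_1^2$, their estimator has variance $\sigma_1^2(\mu-\sigma_1^2/2)/\ln n$ in the limit [see also \citet{wei91}], and \citet{lub} finds its limit laws in the recurrent case. \citet{lua} introduces the weights $1/t$, which give the rate $\sqrt{\ln n}$ in both cases. That paper raises the question of uniform inference, and leaves open the local-to-unity, second-order and infinite-order models. \citet{luispany} have since treated the integrated INAR(2) model, and \citet{anne} study first-order models near the unit root. For nearly unstable heavy-tailed Hawkes processes, \citet{herrera} estimates the baseline consistently when the shape of the kernel is known.

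In all these results the kernel is known up to one or two parameters. Nonparametric methods such as those of \citet{rbs} and \citet{kirchner17} are designed for stationary processes. This leaves a real gap, because the kernel determines how the intercept shows in the data. The mean of an integrated process grows like $\mu t/\sum ka_k$, and an arbitrarily small mass at distant lags can change $\sum ka_k$ by any amount. When this sum is infinite, even the diffusion approximation behind the existing theory is lost [see \citet{horstxu} for Hawkes processes]. It is therefore not clear that $\mu$ can be estimated at all without a model for the kernel.

We show that it can, and we determine how well. Suppose that $\sigma_k^2\le\sigma^2a_k$ for all $k$, so that $\sigma^2=1$ in the Poisson case, and define
\begin{equation}\label{H}
H(\mu)=\max_{0\le u\le\sigma^2}u\Big(\mu-\frac u2\Big)=
\begin{cases}\mu^2/2,&\mu\le\sigma^2,\\ \sigma^2(\mu-\sigma^2/2),&\mu\ge\sigma^2.\end{cases}
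\end{equation}
Our main result is that, under moment conditions,
\[
\inf_{\hat\mu}\ \sup\ \frac{\E(\hat\mu-\mu)^2}{H(\mu)}=\frac{1+o(1)}{\ln n},
\]
where the supremum covers \emph{all} kernels with $\sum a_k\le1$. The kernel may be stationary, nearly integrated or integrated. It may have long memory, be seasonal, or change with $n$. The bound is reached by one estimator, and it cannot be improved in a suitable integrated INGARCH(1,1) model where everything but $\mu$ is known. Thus the rate of \citet{lua} is the minimax rate of the whole infinite-order class, and in the worst case ignorance of the kernel costs nothing, even in the constant.

Section 2 defines the estimator and states the main theorems. Section 3 compares it with earlier estimators and constructs confidence intervals. Section 4 concludes. The proofs are in the appendices.

\section{The estimator}

Fix $0<\mu_-<\mu_+$, $\sigma^2\ge1$ and $\Gamma\ge1$. For $\gamma\ge0$, let $\cP(\gamma)$ be the set of models \eqref{model} such that:
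\begin{itemize}
\item[$i)$] $\mu_-\le\mu\le\mu_+$ and $\sum_ka_k\le1+\gamma$;
\item[$ii)$] $a_k/\Gamma\le\sigma_k^2\le\sigma^2a_k$ for all $k$, and $b\ge1/\Gamma$;
\item[$iii)$] $\ln\E e^{s(Z^{(k)}_{i,t}-a_k)}\le\Gamma a_ks^2$ and $\ln\E e^{s(\epsilon_t-\mu)}\le\Gamma s^2$ for all $k$ and all $|s|\le1/\Gamma$.
\end{itemize}
We take $\Gamma$ large enough for $ii)$ and $iii)$ to hold when all the laws are negative binomial with variance-to-mean ratio $\sigma^2$, or Poisson if $\sigma^2=1$. One such $\Gamma$ works for every kernel, since the cumulant generating function of these laws is proportional to their mean. The estimator does not use $\mu_\pm$, $\sigma^2$ or $\Gamma$.

Throughout, we write
\[
\ell=\ln n,\qquad K=e^{\sqrt\ell},\qquad \eta=1/\ln\ell,\qquad \rho=e^{-\ell^2/n},\qquad W_t=X_t-\lambda_t .
\]
Note that $K$ grows faster than any power of $\ell$ and more slowly than any power of $n$. Positive constants $c,C$ may change from line to line, but they do not depend on $n$ or on the model, and $n$ is taken large enough. An event holds \emph{with high probability} (w.h.p.) if its complement has probability $O(\ell^{-p})$ for every $p$, uniformly over $\cP(\Gamma/n)$. We write $\oint f=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\omega})\,\dd\omega$.

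Define the polynomials
\[
x(z)=\sum_{t=1}^n\rho^tX_tz^t,\qquad A(z)=1-\sum_{k=1}^na_k\rho^kz^k .
\]
The discount factor $\rho$ makes the end of the sample negligible. It also ensures that $\sum a_k\rho^k<1$ in $\cP(\Gamma/n)$, so that $A$ belongs to
\[
\mathcal A=\Big\{1-\sum_{k=1}^n\beta_kz^k:\ \beta_k\ge0,\ \sum_k\beta_k\le1\Big\}.
\]
For $t\le n$, the coefficient of $z^t$ in $A(z)x(z)/(1-z)$ is
\begin{equation}\label{S}
S_t=\sum_{s=1}^t\rho^s(\mu+W_s)=\sum_{k\ge0}\Big(1-\sum_{j\le k}a_j\rho^j\Big)\rho^{t-k}X_{t-k}\ \ge0 .
\end{equation}
This is a version of the total reproductive value of the population \citep{nerman}. Whatever the kernel, it is a nonnegative process whose drift is close to $\mu$ for $t\ll n/\ell^2$. We first reconstruct $(S_t)$ from the data and then estimate its drift.

\medskip\noindent\textbf{Step 1: the kernel.} Let $\hat T$ be the largest power of two not exceeding $K^{-6}(\sum_{t\le n}X_t)^{1/2}$. For $|\zeta|<1$, let $P_\zeta(z)=(1-|\zeta|^2)/|z-\zeta|^2$ be the Poisson kernel. For $T\ge1$, put $r=r_T=1-1/T$ and $\mathcal B_T=\{z:|z|=1,\ |1-z|\ge1/(KT)\}$. Define
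\begin{equation}\label{step1}
\RSS_T(B)=\frac1{B(r)^2}\oint\one_{\mathcal B_T}P_r\,|Bx|^2,\qquad
\hat A\in\arg\min_{B\in\mathcal A}\prod_{T=1,2,4,\dots,\hat T}\RSS_T(B).
\end{equation}
Any measurable choice of minimizer will do. By Parseval's identity, $\RSS_T$ is a normalized sum of squares of the residuals after smoothing over $T$ periods. The restriction to $\mathcal B_T$ removes the lowest frequencies, and with them the effect of the intercept.

\medskip\noindent\textbf{Step 2: the cumulated residuals.} Let $\hat V_s$ be the coefficient of $z^s$ in $\hat Ax$. With $h=\lceil tK^{-1/80}\rceil$, set
\[
\hat S_t=\frac1{h^2}\sum_{i,j=0}^{h-1}\ \sum_{s\le t-i-j}\hat V_s .
\]
As in \eqref{S}, $\hat S_t\ge0$.

\medskip\noindent\textbf{Step 3: the intercept.} Let $n_1=n/K^{14}$. Define $t_0=\lceil K\rceil$, $\Delta_i=\lceil t_i/\ell\rceil$ and $t_{i+1}=t_i+\Delta_i$, and let $t_J$ be the last of these dates not exceeding $n_1$. If $\hat T\ge n_1$, we take
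\begin{equation}\label{step3}
\check\mu=\arg\min_\mu\sum_{i<J}\frac{(\hat S_{t_{i+1}}-\hat S_{t_i}-\mu\Delta_i)^2}{\Delta_i\,(\hat S_{t_i}+\eta t_i)} .
\end{equation}
The weight $1/(\hat S_t+\eta t)$ combines the state weight of \citet{ww90} with the time weight of \citet{lua}. If $\hat T<n_1$, the counts are small and we take $\check\mu=\hat S_{\hat T}/\hat T$. In both cases $\check\mu$ is then truncated to $[0,\ell]$. If one of the steps is undefined, we set $\check\mu=0$.

\medskip
If $S_t$ were observed, the error of \eqref{step3} would be essentially $\cM/\cL$, where
\[
Y_i=S_{t_i}+\eta t_i,\quad \xi_i=\sum_{t_i<t\le t_{i+1}}\rho^tW_t,\quad
\cL=\sum_{i<J}\frac{\Delta_i}{Y_i},\quad \cM=\sum_{i<J}\frac{\xi_i}{Y_i},\quad \cQ=\sum_{i<J}\frac{\xi_i^2}{Y_i^2}.
\]
Our first theorem collects the facts on which the analysis rests.

\begin{thm}\label{T1}
Uniformly over $\cP(\Gamma/n)$:
\begin{itemize}
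\item[$a)$] W.h.p., $|\hat A(\zeta)/A(\zeta)-1|\le K^{-1/10}$ for all $T=2,4,\dots,\hat T$ and all $\zeta$ with $|\zeta|=r_T$ and $|1-\zeta|\le K^{1/20}/T$.
\item[$b)$] For each integer $t\in[K,n]$, w.h.p.\ either $t>\hat T$ or $|\hat S_t-S_t|\le tK^{-1/320}$. The probability bound is uniform in $t$.
\item[$c)$] $\E\cL\ge c\ell$, $\ \E\cM^2=\E\cQ\le\sigma^2\E\cL$, and $\E\big|(\mu+\eta)\cL-\tfrac12\cQ-\ell\big|\le\ell^{7/8}$.
\item[$d)$] W.h.p., $|\cL-\E\cL|\le\ell^{7/8}$.
\end{itemize}
\end{thm}

Let us explain the ideas before the formal proof. For $a)$, suppose that the periodogram $|Ax|^2$ of the true residuals were constant, and ignore the cutoff. Then $\RSS_T(B)$ would be proportional to $\oint P_r|F|^2$, where $F$ is $B/A$ normalized by $F(r)=1$. This integral equals $1+\oint P_r|F-1|^2$, as in Szeg\H{o}'s extremal problem \citep{gs} and the spectral estimator of \citet{capon}. A near minimizer thus makes $B/A$ almost constant around $r_T$. Consecutive scales overlap and $B(0)=A(0)$, so all these constants are close to one. The difficulty is that $B$ has $n$ free coefficients and that $A$ may almost vanish at many frequencies. We bound the criterion from below by a \emph{linear} function of $B/B(r)$, which only has to be controlled at $n+1$ extreme points. Nonnegativity therefore replaces regularization, a phenomenon known in regression \citep{slawski}.

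Part $c)$ comes from expanding $\ln(S_t+\eta t)$, a device used for the Galton-Watson process by \citet{ww89} and \citet{wei91}. Here it holds for every kernel, and it explains formula \eqref{H}. Put $u_n=\E\cQ/\E\cL\in[0,\sigma^2]$. Then $c)$ gives, uniformly,
\begin{equation}\label{key}
\frac{\ell}{\E\cL}=\mu-\frac{u_n}2+o(1),\qquad
\ell\,\frac{\E\cM^2}{(\E\cL)^2}=u_n\Big(\mu-\frac{u_n}2\Big)+o(1)\le H(\mu)+o(1).
\end{equation}
The whole kernel acts through the single number $u_n$, which measures the volatility of $(S_t)$. If $u_n$ is small, there is little noise. If it is large, $(S_t)$ often visits low levels, where its drift is easy to see. The worst case is $u_n=\min(\mu,\sigma^2)$.

\begin{thm}\label{T2}
The estimator $\check\mu$ satisfies
\[
\limsup_{n\to\infty}\ \sup_{\cP(\Gamma/n)}\ \frac{\ln n}{H(\mu)}\,\E(\check\mu-\mu)^2\le1 .
\]
\end{thm}

The next theorem shows that this bound is sharp, and it describes how far one can go into the explosive region. The infimum is over all estimators based on $X_1,\dots,X_n$.

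\begin{thm}\label{T3}
Let $\gamma_n\ge0$ and $n_*=\min(n,\lfloor1/\gamma_n\rfloor)$, with $n_*=n$ if $\gamma_n=0$.
\begin{itemize}
\item[$a)$] If $\gamma_n\to0$, then
\[
\lim_{n\to\infty}\ \inf_{\hat\mu}\ \sup_{\cP(\gamma_n)}\ \frac{\ln n_*}{H(\mu)}\,\E(\hat\mu-\mu)^2=1 ,
\]
and the limit is attained by $\check\mu$ computed from $X_1,\dots,X_{n_*}$.
\item[$b)$] If $\gamma_n\not\to0$, no estimator of $\mu$ is uniformly consistent over $\cP(\gamma_n)$.
\end{itemize}
\end{thm}

Since $[\mu_-,\mu_+]$ is arbitrary, $H(\mu_0)$ is also the local minimax constant at each $\mu_0>0$. For $\gamma_n=0$, a least favorable family near $\mu_0$ is the integrated INGARCH(1,1) model
\[
\lambda_{t+1}=q\mu+qX_t+(1-q)\lambda_t,\qquad q=\min(\mu_0/\sigma^2,1).
\]
It is a Galton-Watson process only when $\mu_0\ge\sigma^2$.

\section{Discussions}

\subsection{Comparison with existing WLS estimators}

A minimax estimator could be needlessly imprecise at a given model. The next theorem gives the behavior of $\check\mu$ in the integrated models with short memory.

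\begin{thm}\label{T4}
Fix a model in $\cP(0)$ with $\sum a_k=1$ and $\sum k^2a_k<\infty$, and let $u=\sum\sigma_k^2/\sum ka_k$. Then
\[
\sqrt{\ln n}\,(\check\mu-\mu)\Rightarrow N\big(0,\ u\,(\mu-u/2)_+\big),
\]
where $\Rightarrow$ denotes weak convergence and $N(0,0)$ is the point mass at zero.
\end{thm}

For the transient Galton-Watson process, $u=\sigma_1^2$, and we recover the variance of \citet{ww90} without using the order of the model. The $1/t$-WLS estimators of \citet{lua} and \citet{luispany} have the larger variance $u\mu$. The reason is that $S_t/t$ does not settle at $\mu$: it keeps fluctuating according to a gamma law, and time weights do not exploit its low values. In the Poisson and negative binomial integrated INGARCH(1,1) models with $\mu>u/2$, the variance in Theorem \ref{T4} matches the information bound \eqref{info} for a \emph{known} kernel.

\subsection{Uniform inference}

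Confidence intervals for $\mu$ can be built without first choosing an order or testing for a unit root or for recurrence. If $\hat T\ge n_1$, let
\[
\hat\cL=\sum_{i<J}\frac{\Delta_i}{\hat S_{t_i}+\eta t_i},\qquad
\hat\cQ=\sum_{i<J}\Big(\frac{\hat S_{t_{i+1}}-\hat S_{t_i}}{\hat S_{t_i}+\eta t_i}\Big)^2,\qquad
\se=\frac{(\hat\cQ+\ell^{9/10})^{1/2}}{\hat\cL}.
\]
Otherwise let $\se=1/\ell$.

\begin{thm}\label{T5}
Let $0<\alpha<1$, and let $z$ be the standard normal quantile of order $1-\alpha/2$.
\begin{itemize}
\item[$a)$] $\liminf_n\inf_{\cP(\Gamma/n)}\PP(|\check\mu-\mu|\le z\,\se)\ge1-\alpha$. In the setting of Theorem \ref{T4} with $\mu>u/2$, the coverage tends to $1-\alpha$.
\item[$b)$] For every $\varepsilon>0$, $\ \sup_{\cP(\Gamma/n)}\PP\big(\se^2\ln n>H(\mu)+\varepsilon\big)\to0$.
\end{itemize}
\end{thm}

Since $H(\mu)\le\mu^2/2$ whatever the dispersion, it follows that the interval
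\[
\check\mu\,\Big(1\pm\frac{z}{\sqrt{2\ln n}}\Big)
\]
also has uniform asymptotic coverage at least $1-\alpha$. It involves no nuisance parameter.

\subsection{Role of the assumptions}

As in \citet{lua}, the process is observed from its start. Some condition of this kind is necessary. Suppose that the process starts at date $1-n$, that immigration is Poisson, and that the only nonzero offspring variable is Bernoulli at lag $n$. Then $X_1,\dots,X_n$ are i.i.d.\ Poisson with mean $\mu(1+a_n)$, and $\mu$ is not identified.

The lower bound in $ii)$ excludes deterministic reproduction, as in the integrated INAR(1) model. Condition $iii)$ holds for the usual count distributions, but it is stronger than the $2+\delta$ moments that suffice at order one.

Two limitations should be noted. First, the tuning sequences were chosen to keep the proofs simple, and they are not meant for samples of realistic size. Second, in a fixed stationary or recurrent model of known order, parametric estimators converge faster than $\sqrt{\ln n}$ \citep{lub}. We do not claim that $\check\mu$ attains their rates.

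\section{Conclusion}

The intercept of a linear count autoregression can be estimated with no model for its memory, uniformly up to the unit root and slightly beyond. The minimax mean squared error is asymptotic to $H(\mu)/\ln n$, so the relative error need never exceed $1/\sqrt{2\ln n}$ in root mean square, to first order. This covers the local-to-unity, higher-order and infinite-order models mentioned by \citet{lua}. Adaptation to the faster rates available in subclasses, and the extension to Hawkes processes in continuous time, remain open.

\appendix

\section{Proof of Theorem \ref{T1}}

\subsection*{Preliminary bounds}

Conditions $ii)$ and $iii)$, together with $\lambda_t\ge\mu_-$, give
\begin{equation}\label{mgf}
\ln\E[e^{sW_t}\mid\F_{t-1}]\le C\lambda_ts^2\ \ (|s|\le1/\Gamma),\qquad
\E[|W_t|^p\mid\F_{t-1}]\le C_p\lambda_t^{p/2},\qquad v_t\ge c\lambda_t .
\end{equation}
The second bound follows from the first with $s=\pm c/\sqrt{\lambda_t}$.

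Define $R_j\ge0$ by $\sum_jR_jz^j=1/(1-\sum_ka_kz^k)$, and let $U_t=R_0+\dots+R_{t-1}$. The numbers $R_j(1+\Gamma/n)^{-j}$ form a possibly defective renewal sequence. Hence they are at most one, and the sum of any $t$ consecutive terms is at most the sum of the first $t$. Therefore
\begin{equation}\label{renewal}
R_t\le C,\qquad 1\le U_t\le Ct,\qquad U_m\le C(m/t)U_t\qquad(1\le t\le m\le n).
\end{equation}
Solving the autoregression gives
\begin{equation}\label{ma}
X_t=\sum_{s=1}^tR_{t-s}(\mu+W_s),\qquad \lambda_t=\mu U_t+\sum_{s=1}^{t-1}R_{t-s}W_s .
\end{equation}
Thus $\E\lambda_t=\mu U_t$ and $\E\lambda_t^2\le CU_t^2$, so that $\E W_t^2\le CU_t$ and $\E W_t^4\le CU_t^2$.

We will also use the branching structure of \eqref{model}. The families formed by the immigrants of different dates and their descendants are independent, and $(X_t)$ is the sum of their counts.

\begin{lem}\label{L1}
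Let $(g_t)$ be predictable and complex valued, and let $\Sigma>0$ be deterministic. Then
\[
\PP\Big(\max_{m\le n}\Big|\sum_{t\le m}g_tW_t\Big|>\ell^2\Sigma,\ \ \sum_{t\le n}|g_t|^2\lambda_t\le\Sigma^2\Big)\le Ce^{-c\ell^2}.
\]
\end{lem}

\begin{proof}
It suffices to treat real $g_t$. Replace $g_t$ by zero from the first $t$ at which $\sum_{s\le t}g_s^2\lambda_s>\Sigma^2$. The new sequence is predictable, and $|g_t|\le\Sigma/\sqrt{\mu_-}$. For $\theta=\pm c/\Sigma$, \eqref{mgf} shows that $\exp(\theta\sum_{t\le m}g_tW_t-C\theta^2\sum_{t\le m}g_t^2\lambda_t)$ is a supermartingale. The maximal inequality gives the result.
\end{proof}

Let $D=nU_n$, so that $n\le D\le Cn^2$. Let $w(z)=\sum_{t\le n}\rho^tW_tz^t$ and $\|w\|^2=\oint|w|^2$.

\begin{lem}\label{L2}
The event $\mathcal E$ on which the following bounds hold has high probability:
\[
\max_{t\le n}\lambda_t\le\ell^6U_n,\qquad \sup_{|z|=1}|w(z)|\le2\ell^5\sqrt D,\qquad
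\frac D{\sqrt K}\le\sum_{t\le n}X_t\le2\ell^6D,\qquad \|w\|^2\ge\frac DK .
\]
\end{lem}

\begin{proof}
For each $t\le n$, apply Lemma \ref{L1} to $g_s=R_{t-s}\one\{s<t,\ \lambda_s\le\ell^6U_n\}$, with $\Sigma=C\ell^3U_n$. Outside the $n$ exceptional events, \eqref{ma} shows that the first $t$ with $\lambda_t>\ell^6U_n$ would satisfy $\lambda_t\le C\ell^5U_n$. So there is no such $t$.

Next apply Lemma \ref{L1} with $\Sigma=\ell^3\sqrt D$ to $g_t=\rho^tz^t$, for each root of unity $z$ of order dividing $8n$. By Bernstein's inequality for polynomials, $\sup|w|$ is at most twice the maximum over these points. This proves the second bound. The choice $g_t=1$ gives $\max_m|\sum_{t\le m}W_t|\le\ell^5\sqrt D$, and hence the upper bound on $\sum X_t$.

For the lower bounds, let $N=\lfloor n/\ell^2\rfloor$, and let $m$ run over the powers of two in $[nK^{-1/5},N/2]$. There are at least $c\sqrt\ell$ of them. Let $N_m$ be the total count, during $(m,2m]$, of the families founded during $(m,2m]$. The $N_m$ are independent, and $N_m$ has the law of
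\[
X_1+\dots+X_m=\sum_{s\le m}U_{m-s+1}(\mu+W_s).
\]
By \eqref{renewal}, its mean is at least $cmU_m$ and its variance is at most $CmU_m^3\le C(mU_m)^2$. The Paley-Zygmund inequality gives $\PP(N_m\ge cmU_m)\ge c$. Moreover $mU_m\ge c(m/n)^2D$. Hence $\sum_{t\le N}X_t\ge cK^{-2/5}D$ with probability at least $1-e^{-c\sqrt\ell}$.

It follows that w.h.p.\ $\sum_{t\le N}v_t\ge c\sum_{t\le N}(X_t-W_t)\ge cK^{-2/5}D$. The martingale $\sum_{t\le N}(W_t^2-v_t)$ has second moment at most $CD^2/n$, so its absolute value is at most $Dn^{-1/4}$ w.h.p. Since $\|w\|^2\ge e^{-2}\sum_{t\le N}W_t^2$, the last bound follows.
\end{proof}

On $\mathcal E$ we have
\begin{equation}\label{That}
\tfrac12K^{-25/4}\sqrt D\le\hat T\le T^*:=K^{-5}\sqrt D\le CK^{-5}n .
\end{equation}
Put $y=Ax$. Its coefficient of order $t$ is $\rho^t(\mu+W_t)$ for $1\le t\le n$. Its other coefficients are nonpositive, and on $\mathcal E$ their absolute sum is at most $C\rho^n\sum_{t\le n}X_t\le1$. Hence, on $\mathcal E$,
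\begin{equation}\label{drift}
|y(z)-w(z)|\le C/|1-z|\qquad(|z|=1).
\end{equation}
For $|z|=1$ and $r=r_T$, we will use $|z-r|\ge1/T$ and $|z-r|\ge|1-z|/2$. Define a random measure $\nu_T$ on the unit circle by
\[
\nu_T(f)=\|w\|^{-2}\oint\one_{\mathcal B_T}P_r\,|y|^2f .
\]

\begin{lem}\label{L3}
Let $1\le T\le T^*$, and let $f$ be a deterministic function on the unit circle with $|f(z)|\le T|z-r|$. Then
\[
\PP\Big(\mathcal E\cap\Big\{\Big|\nu_T(f)-\oint P_rf\Big|>C/K\Big\}\Big)\le Ce^{-c\ell^2}.
\]
\end{lem}

\begin{proof}
We have $P_r|f|\le2/|z-r|\le\min(2T,4/|1-z|)$. So $\psi=\one_{\mathcal B_T}P_rf$ satisfies
\[
\Big|\oint\psi-\oint P_rf\Big|\le C/K,\qquad \oint|\psi|^2\le CT .
\]
We work on $\mathcal E$. On $\mathcal B_T$, \eqref{drift} gives $|y-w|\le CKT\le C\sqrt D$, and therefore $\big||y|^2-|w|^2\big|\le C\ell^5\sqrt D/|1-z|$. Hence
\[
\oint|\psi|\,\big||y|^2-|w|^2\big|\le C\ell^5\sqrt D\,KT\le C\ell^5K^{-4}D .
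\]
Next, with $\psi_j=\oint\psi\,(z^j+z^{-j})$,
\[
\oint\psi|w|^2-\|w\|^2\oint\psi=\sum_{t\le n}g_tW_t,\qquad g_t=\rho^t\sum_{s<t}\psi_{t-s}\rho^sW_s .
\]
The sequence $(g_t)$ is predictable. By Parseval's identity, $\sum|g_t|^2\le\sup|w|^2\sum_{j\ge1}|\psi_j|^2\le C\ell^{10}DT$. Thus $\sum|g_t|^2\lambda_t\le C\ell^{16}D^2T/n\le C\ell^{16}K^{-5}D^2$. By Lemma \ref{L1}, $|\sum g_tW_t|\le C\ell^{10}K^{-5/2}D$ outside an event of probability $Ce^{-c\ell^2}$. Dividing both error terms by $\|w\|^2\ge D/K$ completes the proof.
\end{proof}

\subsection*{Proof of $a)$}

Let $\Lambda=K^{1/20}$ and $\delta=K^{-1/2}$. Fix a power of two $T\le T^*$, and write $B_*=B/B(r)$ for $B\in\mathcal A$. Since $B=\sum\beta_k(1-z^k)+(1-\sum\beta_k)$, the function $B_*$ is a convex combination of
\[
e_0=1,\qquad e_k(z)=\frac{1-z^k}{1-r^k}\quad(1\le k\le n).
\]
From $|1-z^k|\le\min(2,k|1-z|)$ and $1-r^k\ge\frac12\min(1,k/T)$, we get
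\begin{equation}\label{rays}
|e_k(z)|\le\max(4,\,2T|1-z|)\qquad(|z|\le1).
\end{equation}
In particular $|e_k(z)|\le4T|z-r|$ on the circle. On the closed disc $\mathrm{Re}\,A_*>0$, so $|A_*+\delta|\ge\max(\delta,|A_*|)$. Thus
\[
F_B=\frac{B_*}{A_*+\delta}
\]
is analytic in a neighborhood of the closed disc, with $|F_B|\le|B_*/A_*|$ and $F_B(r)=1/(1+\delta)$.

For $T\ge2$, let $\Omega_T=\{\zeta:\ 1/T\le1-|\zeta|\le2/T,\ |1-\zeta|\le\Lambda/T\}$. This set contains $r_{T/2}$. For $\zeta\in\Omega_T$ and $|z|=1$, the ratio $|z-r|/|z-\zeta|$ lies between $1/(\Lambda+2)$ and $\Lambda+2$. Hence $\kappa_\zeta=P_\zeta/P_r$ satisfies
\begin{equation}\label{harnack}
c\Lambda^{-2}\le\kappa_\zeta\le C\Lambda^2,\qquad\text{and so}\qquad
|A_*(\zeta)|\ge\oint\kappa_\zeta P_r\,\mathrm{Re}\,A_*\ge c\Lambda^{-2}.
\end{equation}
Choose an $n^{-4}$-net $\Omega'_T$ of $\Omega_T$ with $O(n^8)$ points, containing $r_{T/2}$.

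Apply Lemma \ref{L3}, after rescaling, to the functions $1$, $\kappa_\zeta$, $e_k/(A_*+\delta)$ and $\kappa_\zeta e_k/(A_*+\delta)$, for all $k$, all powers of two $T\le T^*$, and all $\zeta\in\Omega'_T$ when $T\ge2$. These functions are deterministic, and their number is polynomial in $n$. We then take convex combinations and use Poisson's formula and $1/(K\delta)=\delta$. We find that w.h.p., simultaneously for all these $T$ and $\zeta$ and for \emph{all} $B\in\mathcal A$,
\begin{equation}\label{linear}
\nu_T(1)=1+O(\delta),\quad \nu_T(F_B)=1+O(\delta),\quad
\nu_T\big(\kappa_\zeta(F_B-1)\big)=F_B(\zeta)-1+O(\Lambda^2\delta).
\end{equation}
The rest of the argument is deterministic, on the intersection of this event with $\mathcal E$.

Let $q_T(B)=A(r)^2\RSS_T(B)/\|w\|^2=\nu_T(|B_*/A_*|^2)$. Then $q_T(A)=\nu_T(1)\le1+C\delta$. Expanding the square and using \eqref{linear},
\begin{equation}\label{square}
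0\le\nu_T(|F_B-1|^2)\le q_T(B)-1+C\delta\qquad(B\in\mathcal A).
\end{equation}
By \eqref{step1}, $\prod_Tq_T(\hat A)\le\prod_Tq_T(A)$. There are at most $2\ell$ factors, and each is at least $1-C\delta$ by \eqref{square}. Hence $q_T(\hat A)\le1+C\ell\delta$ for every $T\le\hat T$. Now \eqref{harnack}, \eqref{linear}, \eqref{square} and the Cauchy-Schwarz inequality give
\[
|F_{\hat A}(\zeta)-1|\le C\Lambda^2\sqrt{\ell\delta}\qquad(\zeta\in\Omega'_T,\ 2\le T\le\hat T).
\]
Let $\Phi=\hat A/A$. Using \eqref{harnack} again,
\[
\frac{\Phi(\zeta)}{\Phi(r_T)}=F_{\hat A}(\zeta)\Big(1+\frac{\delta}{A_*(\zeta)}\Big)=1+O(\Lambda^2\sqrt{\ell\delta}).
\]
We have $\Phi(r_1)=\Phi(0)=1$. Taking $\zeta=r_{T/2}$ and multiplying over at most $2\ell$ scales controls $\Phi(r_T)$, and then
\[
|\Phi(\zeta)-1|\le C\ell^{3/2}\Lambda^2\sqrt\delta=C\ell^{3/2}K^{-3/20}\qquad(\zeta\in\Omega'_T).
\]
Finally, on $|\zeta|\le r_T$ we have $|A|\ge1/T$, $|\hat A|\le2$ and $|A'|,|\hat A'|\le T$. So $|\Phi'|\le3n^3$, and the bound extends to $\Omega_T$ with an extra error $3/n$. This proves $a)$.

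\subsection*{Proof of $b)$}

Let $T$ be the power of two with $T\le t<2T$, and let $r=r_T$. We work on the event of $a)$ and assume $t\le\hat T$. Let $\bar S_t=h^{-2}\sum_{i,j=0}^{h-1}S_{t-i-j}$, where $h=\lceil t\Lambda^{-1/4}\rceil$. Then $\hat S_t-\bar S_t$ is the coefficient of $\zeta^t$ in
\[
\big(\hat A(\zeta)-A(\zeta)\big)\,x(\zeta)\,\frac{(1-\zeta^h)^2}{h^2(1-\zeta)^3}.
\]
On $|\zeta|=r$ we have $|x(\zeta)|\le x(r)=y(r)/A(r)$. By \eqref{rays} and $\hat A(r)\le2A(r)$, both $|A(\zeta)|$ and $|\hat A(\zeta)|$ are at most $8A(r)T|1-\zeta|$. Where $|1-\zeta|\le\Lambda/T$, part $a)$ gives $|\hat A-A|\le\Lambda^{-2}|A|$. Since $r^{-t}\le16$, Cauchy's formula yields
\[
|\hat S_t-\bar S_t|\le\frac{CTy(r)}{h^2}\oint\frac{\Lambda^{-2}+\one\{|1-rz|>\Lambda/T\}}{|1-rz|^2}\le\frac{CT^2y(r)}{h^2\Lambda}.
\]
The variable $y(r)$ is nonnegative and has mean at most $\mu T$. So $y(r)\le\Lambda^{1/4}T$ w.h.p., and then $|\hat S_t-\bar S_t|\le Ct\Lambda^{-1/4}$.

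Moreover $\E(S_t-S_{t-j})^2\le Cjt\le Ct^2\Lambda^{-1/4}$ for $j\le2h$. By Chebyshev's inequality, $|\bar S_t-S_t|\le\frac12t\Lambda^{-1/16}$ w.h.p. Since $\Lambda^{1/16}=K^{1/320}$, this proves $b)$.

\subsection*{Proof of $c)$}

The grid satisfies $\Delta_i/t_i=\ell^{-1}+O(1/K)$ and $J\sim\ell^2$. Both $\sum_{i<J}\Delta_i/t_i$ and $\ln(t_J/t_0)$ equal $\ell+O(\sqrt\ell)$. We have
\begin{equation}\label{incr}
S_{t_{i+1}}-S_{t_i}=\mu_i\Delta_i+\xi_i,\qquad 0\le\mu-\mu_i\le1/K,\qquad \E\xi_i^4\le C\Delta_i^2t_i^2\le Ct_i^4/\ell^2 .
\end{equation}
Here $\mu_i$ is the average of $\mu\rho^t$ over $(t_i,t_{i+1}]$, and the last bound follows from Burkholder's inequality. Since $\E Y_i\le(\mu+\eta)t_i$, Jensen's inequality gives $\E\cL\ge c\ell$. Since $Y_i\ge\eta t_i$, we also have $\cL\le C\ell/\eta$.

The $\xi_i/Y_i$ are martingale differences, so $\E\cM^2=\E\cQ$. Because $1-\sum_{j<k}a_j\rho^j\ge a_k\rho^k$, condition $ii)$ and \eqref{S} give
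\[
\rho^{2t}v_t\le b+\sigma^2\sum_{k\ge1}a_k\rho^k\,\rho^{t-k}X_{t-k}\le b+\sigma^2S_{t-1}.
\]
For large $n$ we have $b+\sigma^2\mu\Delta_i\le\sigma^2\eta t_i$. Hence
\[
\E[\xi_i^2\mid\F_{t_i}]\le\Delta_i\big(b+\sigma^2S_{t_i}+\sigma^2\mu\Delta_i\big)\le\sigma^2\Delta_iY_i ,
\]
which proves $\E\cQ\le\sigma^2\E\cL$.

Both $Y_i$ and $Y_{i+1}$ are at least $\eta t_i$. So Taylor's formula and \eqref{incr} give
\[
\E\Big|\ln\frac{Y_{i+1}}{Y_i}-\frac{(\mu+\eta)\Delta_i+\xi_i}{Y_i}+\frac{\xi_i^2}{2Y_i^2}\Big|\le C\eta^{-3}\ell^{-3/2}.
\]
We sum over $i<J$, and use $\E|\ln(Y_i/t_i)|\le C+\ln(1/\eta)$ and $\E|\cM|\le C\sqrt{\ell/\eta}$. This yields $\E|(\mu+\eta)\cL-\cQ/2-\ell|\le C\eta^{-3}\sqrt\ell\le\ell^{7/8}$.

\subsection*{Proof of $d)$}

By \eqref{S}, $S_t$ is a linear function of the counts with nonnegative coefficients. So $S_t=\sum_{s\le t}S_t^{(s)}$, where $S_t^{(s)}\ge0$ is the contribution of the families founded at date $s$. The processes $S^{(s)}$ are independent, and $\E S_t^{(s)}=\rho^s\mu$ for $t\ge s$.

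Define $\cL'$ as $\cL$, keeping in each $S_{t_i}$ only the dates $s>t_i/K$. Then
\[
\E|\cL-\cL'|\le\sum_{i<J}\frac{\Delta_i\,\mu t_i/K}{(\eta t_i)^2}\le\frac{C\ell}{\eta^2K}.
\]
Split $\cL'$ into at most $\sqrt\ell$ blocks according to $K^j\le t_i<K^{j+1}$. Each block sum lies in $[0,C\sqrt\ell/\eta]$ and depends only on the families founded in $(K^{j-1},K^{j+1})$. Blocks whose indices have the same parity are therefore independent. By Hoeffding's inequality,
\[
\PP\big(|\cL'-\E\cL'|>\tfrac12\ell^{7/8}\big)\le4\exp(-c\eta^2\ell^{1/4}),
\]
which is $O(\ell^{-p})$ for every $p$. Markov's inequality for $|\cL-\cL'|$ completes the proof. \qed

\section{Proof of Theorem \ref{T2}}

For large $n$, truncation to $[0,\ell]$ does not increase the error, and it bounds the loss by $\ell^2$. We may therefore restrict the risk to events of high probability, at a cost $o(1/\ell)$.

\emph{The case $\hat T<n_1$.} By \eqref{That}, w.h.p.\ $\hat T$ is then one of the at most $2\ell$ powers of two $T$ with $\frac12K^{-25/4}\sqrt D\le T<n_1$. Each of them satisfies $T\ge K$ and
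\[
\frac{U_n}T=\frac D{nT}\le4K^{25/2}\,\frac Tn\le4K^{-3/2}.
\]
Thus $\E(S_T/T-\mu)^2\le CU_n/T+C/K^2\le C/K$. Chebyshev's inequality, Theorem \ref{T1}$b)$ and a union bound over $T$ show that, w.h.p.,
\begin{equation}\label{easy}
|\check\mu-\mu|\le K^{-c}\qquad\text{on }\{\hat T<n_1\}.
\end{equation}

\emph{The case $\hat T\ge n_1$.} Let $\varepsilon=K^{-1/320}$ and $\hat Y_i=\hat S_{t_i}+\eta t_i$. By Theorem \ref{T1}$b)$ and Markov's inequality, w.h.p.\ we have $|\hat S_{t_i}-S_{t_i}|\le\varepsilon t_i$ and $S_{t_i}\le\varepsilon^{-1/4}t_i$ for all $i\le J$. Since $Y_i,\hat Y_i\ge\eta t_i$, it follows that $|\hat\cL-\cL|\le C\varepsilon\ell/\eta^2$ and
\[
\Big|\frac{\hat S_{t_{i+1}}-\hat S_{t_i}}{\hat Y_i}-\frac{S_{t_{i+1}}-S_{t_i}}{Y_i}\Big|\le\frac{C\varepsilon^{3/4}}{\eta^2},\qquad
\Big|\frac{S_{t_{i+1}}-S_{t_i}}{Y_i}\Big|\le\frac{C\varepsilon^{-1/4}}\eta .
\]
The minimizer in \eqref{step3} is $\hat\cL^{-1}\sum_i(\hat S_{t_{i+1}}-\hat S_{t_i})/\hat Y_i$. By Theorem \ref{T1}$c)$ and $d)$, w.h.p.\ $\cL=(1+O(\ell^{-1/8}))\E\cL\ge c\ell$. Using \eqref{incr}, we conclude that w.h.p., on $\{\hat T\ge n_1\}$ and before truncation,
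\begin{equation}\label{oracle}
\check\mu-\mu=\frac\cM\cL+O(K^{-c}),\quad \hat\cL=\cL+O(K^{-c}),\quad
\hat\cQ=\sum_{i<J}\frac{(\mu_i\Delta_i+\xi_i)^2}{Y_i^2}+O(K^{-c}).
\end{equation}

The two cases together give $\ell\,\E(\check\mu-\mu)^2\le(1+o(1))\,\ell\,\E\cM^2/(\E\cL)^2+o(1)$, uniformly. The theorem follows from \eqref{key} and $H(\mu)\ge H(\mu_-)>0$. \qed

\section{Proof of Theorem \ref{T3}}

The upper bound in $a)$ is Theorem \ref{T2} with sample size $n_*$, since $\gamma_n\le1/n_*$ and $n_*\to\infty$.

For the lower bounds, fix $u\in(0,\sigma^2]$ and a nondegenerate compact interval $\mathcal I\subset[\mu_-,\mu_+]$ on which $\mu>u/2$. In this appendix, constants may depend on $u$ and $\mathcal I$. Let $q=u/\sigma^2$ and $a_k=(1+\gamma)q(1-q)^{k-1}$. Take all the laws negative binomial with variance-to-mean ratio $\sigma^2$, or Poisson if $\sigma^2=1$. This model belongs to $\cP(\gamma)$. We claim that the Fisher information of $(X_1,\dots,X_n)$ about $\mu$ satisfies
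\begin{equation}\label{info}
I_n(\mu)\le\frac{\ln\min(n,1/\gamma)}{u\,(\mu-u/2-C\gamma)}+C
\end{equation}
for all $n$, all $\mu\in\mathcal I$ and all $\gamma\in[0,\gamma_0]$, where $\gamma_0>0$ is small enough.

\emph{Information in one observation.} Given $\F_{t-1}$, the count $X_t$ has a law of the same family with mean $\lambda_t$, and $\partial\lambda_t/\partial\mu=1$. So $I_n(\mu)=\sum_{t\le n}\E\,\iota(\lambda_t)$, where $\iota(\lambda)$ is the information about the mean in one observation. In the Poisson case, $\iota(\lambda)=1/\lambda$. Otherwise the shape parameter is $s=\lambda/(\sigma^2-1)$, and
\[
(\sigma^2-1)^2\iota(\lambda)=\psi_1(s)-\E\psi_1(s+X)\le\frac1s+\frac1{s^2}-\frac1{s+\lambda}.
\]
Here $\psi_1$ is the trigamma function, and we used $1/s\le\psi_1(s)\le1/s+1/s^2$ and Jensen's inequality. In both cases,
\begin{equation}\label{iota}
\iota(\lambda)\le\frac1{\sigma^2\lambda}+\frac1{\lambda^2}.
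\end{equation}

\emph{A Markov state.} Let $G_t=c_0+\sum_{k\ge0}(1-q)^kX_{t-k}$, where the constant $c_0\ge\max(1,\mu_+/q)$ is chosen below. Then
\[
\lambda_{t+1}=\mu+(1+\gamma)q(G_t-c_0),\qquad G_{t+1}=G_t+d_t+W_{t+1},\qquad d_t=\mu+q\gamma(G_t-c_0).
\]
Write $\E_t$ for the expectation given $\F_t$. We have $\E_tW_{t+1}^2\le(1+\gamma)uG_t$ and $\E_t|W_{t+1}|^p\le C_pG_t^{p/2}$, with $C_p$ independent of $c_0$. In particular, the event $\{|W_{t+1}|>G_t/2\}$ has conditional probability $O(G_t^{-p})$ for every $p$. We use two Taylor expansions on its complement, where $G_{t+1}\ge G_t/2$. On the event itself, the functions that we expand increase by at most $1+\ln G_t$, because $G_{t+1}\ge1$. By the Cauchy-Schwarz inequality, this event contributes $O(G_t^{-2})$ to each upper bound.

\emph{First expansion.} Choose $\beta\in(0,1/2]$ and $\gamma_0$ such that $(1+\beta)(1+\gamma_0)u/2<\min\mathcal I$. Since $d_t\ge\mu$,
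\[
\E_tG_{t+1}^{-\beta}-G_t^{-\beta}\le-\beta\Big(\mu-\frac{(1+\beta)(1+\gamma)u}2\Big)G_t^{-1-\beta}+CG_t^{-3/2-\beta}.
\]
We fix $c_0$ so large that the right-hand side is at most $-cG_t^{-1-\beta}$. Summing over $t$ gives
\begin{equation}\label{summable}
\sum_{t\ge0}\E G_t^{-3/2}\le\sum_{t\ge0}\E G_t^{-1-\beta}\le C .
\end{equation}

\emph{Second expansion.} Let $\kappa=q\gamma/\mu$, $f(x)=\ln(\kappa+1/x)$ and $g(x)=1/(1+\kappa x)$. Then
\[
f'=-\frac gx,\qquad f''=\frac{g(2-g)}{x^2}\le\frac{\min(1,2g)}{x^2},\qquad |f'''|\le\frac{6g}{x^3},\qquad d_t=\frac\mu{g(G_t)}-q\gamma c_0 .
\]
In the expansion of $\E_tf(G_{t+1})-f(G_t)$, the first-order term is at most $-(\mu-C\gamma)/G_t$. The second-order term is at most $(1+\gamma)u/(2G_t)+\mu^2(1+\kappa G_t)/G_t^2$. The remainder is at most $C(1+\kappa G_t)^2/G_t^3+CG_t^{-3/2}$. Hence
\[
\E_tf(G_{t+1})-f(G_t)\le-\frac{\mu-u/2-C\gamma}{G_t}+CG_t^{-3/2}.
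\]
We sum over $t<n$, and use \eqref{summable} and $-f(x)\le\ln\min(x,1/\kappa)$. Since $\E G_n\le Cn$ when $\gamma\le1/n$, we get
\[
(\mu-u/2-C\gamma)\sum_{t<n}\E G_t^{-1}\le\ln\min(n,1/\gamma)+C .
\]
By \eqref{iota}, $\iota(\lambda_{t+1})\le1/(uG_t)+CG_t^{-2}$. This proves \eqref{info}, after decreasing $\gamma_0$ if necessary.

\emph{Conclusion.} Take a smooth prior density on $\mathcal I$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality \citep{gill} gives, for every estimator,
\[
\sup_{\mu\in\mathcal I}\E(\hat\mu-\mu)^2\ge\frac1{I_0+\sup_{\mathcal I}I_n}.
\]
If $\gamma_n\to0$, take $\gamma=\gamma_n$. By \eqref{info}, the lower limit in $a)$ is at least $\min_{\mathcal I}u(\mu-u/2)/\max_{\mathcal I}H$. We choose $u=\min(\mu_0,\sigma^2)$ and let $\mathcal I$ shrink to a point $\mu_0$. The ratio tends to one, which proves $a)$.

If $\gamma_n\not\to0$, there is a fixed $\gamma\in(0,\gamma_0]$ such that $\cP(\gamma)\subset\cP(\gamma_n)$ for infinitely many $n$. For this $\gamma$, $I_n$ is bounded by \eqref{info}, so the maximal risk over $\mathcal I$ stays away from zero. The projection on $\mathcal I$ of a uniformly consistent estimator would have maximal risk tending to zero. This proves $b)$. \qed

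\section{Proof of Theorem \ref{T4}}

We start with a fact valid along any sequence of models in $\cP(\Gamma/n)$. Theorem \ref{T1}$c)$ and $d)$, with $\cL\le C\ell/\eta$, give
\begin{equation}\label{Qconc}
\E|\cQ-\E\cQ|\le C\ell^{7/8}.
\end{equation}
By \eqref{incr}, $\E\max_i(\xi_i/Y_i)^4\le CJ\ell^{-2}\eta^{-4}\le C\eta^{-4}$. The theorem of \citet{mcleish} states that the sum of a martingale difference array tends to $N(0,1)$ if its largest absolute term tends to zero in $L^2$ and its sum of squares tends to one in probability. Hence
\begin{equation}\label{clt}
\liminf_n\frac{\E\cQ}{\ell^{9/10}}>0\qquad\text{implies}\qquad
\frac\cQ{\E\cQ}\to1\ \text{in probability and}\ \ \frac\cM{\sqrt{\E\cQ}}\Rightarrow N(0,1).
\end{equation}

Now fix a model as in the theorem; constants may depend on it. By the elementary renewal theorem, $U_n\sim n/\sum ka_k$. So \eqref{That} gives $\hat T\ge n_1$ w.h.p. In view of \eqref{key}, \eqref{oracle}, \eqref{clt} and Theorem \ref{T1}$d)$, it is enough to prove that
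\begin{equation}\label{goal}
\ell/\E\cL\to(\mu-u/2)_+ .
\end{equation}
Indeed, \eqref{key} then gives $\ell\,\E\cQ/(\E\cL)^2\to u(\mu-u/2)_+$. If this limit is positive, \eqref{clt} applies. If it is zero, Chebyshev's inequality suffices.

\emph{The conditional variances.} Let $\bar a_k=\sum_{j>k}a_j$ and $S_t^0=\sum_{s\le t}(\mu+W_s)=\sum_{k\ge0}\bar a_kX_{t-k}$. With $\sigma_0^2=0$ and $c_k=\sigma_k^2-u\bar a_k$, we have $\sum_{k\ge0}c_k=0$ and $\sum k|c_k|<\infty$. Therefore
\[
v_t-b-uS_t^0=\sum_{k\ge0}c_k(X_{t-k}-X_t).
\]
By telescoping, the sum of this expression over $(t_i,t_{i+1}]$ has $L^1$ norm at most $Ct_i$. On that interval, $\E|S_t^0-S_{t_i}|\le Ct_i/\sqrt\ell$ and $\rho^{2t}=1+O(1/K)$. Hence
\begin{equation}\label{condvar}
\E\big|\E[\xi_i^2\mid\F_{t_i}]-u\Delta_iS_{t_i}\big|\le C\Delta_it_i/\sqrt\ell .
\end{equation}
It follows that $\E\cQ\le u\,\E\cL+C\sqrt\ell/\eta^2$, so $\limsup u_n\le u$. By \eqref{key}, $\liminf\ell/\E\cL\ge(\mu-u/2)_+$.

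\emph{The occupation measure.} Let $\Theta_i=S_{t_i}/t_i$, and let $\pi_n$ be the average of the laws of $\Theta_0,\dots,\Theta_{J-1}$. The $\Theta_i$ have bounded fourth moments, so $(\pi_n)$ is tight. Also
\[
\Theta_{i+1}-\Theta_i=\frac{(\mu_i-\Theta_i)\Delta_i+\xi_i}{t_{i+1}}.
\]
For $f(x)=e^{-\theta x}$ with $\theta>0$ fixed, Taylor's formula, \eqref{incr} and \eqref{condvar} give
\[
\E f(\Theta_{i+1})-\E f(\Theta_i)=\frac1\ell\,\E\Big[(\mu-\Theta_i)f'(\Theta_i)+\frac u2\Theta_if''(\Theta_i)\Big]+O(\ell^{-3/2}).
\]
We sum over $i<J$ and multiply by $\ell/J$. This shows that the Laplace transform $\phi$ of any limit point $\pi$ of $(\pi_n)$ solves $(1+u\theta/2)\phi'=-\mu\phi$. Thus $\phi(\theta)=(1+u\theta/2)^{-2\mu/u}$, and $\pi_n$ converges to a gamma law $\pi$. Since $\eta\to0$,
\[
\liminf\frac{\E\cL}\ell=\liminf\int\frac{\pi_n(\dd x)}{x+\eta}\ge\int\frac{\pi(\dd x)}x=\int_0^\infty\phi(\theta)\,\dd\theta=\frac1{(\mu-u/2)_+},
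\]
with the convention $1/0=\infty$. This proves \eqref{goal}. \qed

\section{Proof of Theorem \ref{T5}}

On $\{\hat T<n_1\}$ we have $\ell\,\se^2=1/\ell$, and by \eqref{easy} the interval covers $\mu$ w.h.p. It remains to consider $\{\hat T\ge n_1\}$, along an arbitrary sequence of models in $\cP(\Gamma/n)$.

By \eqref{incr}, the sum in \eqref{oracle} differs from $\cQ$ by at most $C\sqrt\ell/\eta^2$ in $L^1$. With \eqref{Qconc}, this gives $\hat\cQ=\E\cQ+O_P(\ell^{7/8})$. Hence, on $\{\hat T\ge n_1\}$,
\[
\se^2=(1+o_P(1))\,\frac{\E\cQ+\ell^{9/10}}{(\E\cL)^2},\qquad
\frac{|\check\mu-\mu|}{\se}=\frac{|\cM|}{(\E\cQ+\ell^{9/10})^{1/2}}+o_P(1).
\]
Here we used that the truncation is inactive with probability tending to one. Part $b)$ follows from the first relation, \eqref{key} and $\E\cL\ge c\ell$.

For $a)$, pass to a subsequence along which $\E\cQ/\ell^{9/10}$ converges in $[0,\infty]$. If the limit is zero, the right-hand side of the second relation tends to zero in probability, since $\E\cM^2=\E\cQ$. Otherwise, by \eqref{clt}, it converges weakly to $\theta|N(0,1)|$ for some $\theta\in(0,1]$. In both cases the probability of non-coverage is at most $\alpha+o(1)$.

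In the setting of Theorem \ref{T4} with $\mu>u/2$, we have $\hat T\ge n_1$ w.h.p., and $\E\cQ$ is of order $\ell$. Then $\theta=1$, and the coverage tends to $1-\alpha$. \qed

\end{document}
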